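# A Short Proof of the Jittorntrum–Osborne Criterion for Second Order Convergence in Polyhedral Norms

Claude

*Autonomous unpublished manuscript*

**Summary:** Jittorntrum and Osborne characterised local second order convergence of the generalised Gauss-Newton method in a polyhedral norm by an inclusion between subdifferentials. They assumed that the Jacobian has full rank and that the optimal vertex matrices of the linear subproblems have uniformly bounded inverses. Under the same assumptions we derive both directions of their theorem from one identity for subgradients. The proof is direct and gives explicit constants.

*Subject Classifications:* AMS(MOS): 65D15.

## 1. Introduction

Let $x^*$ be a solution of

$$\min_{x\in R^p}\|f(x)\|, \tag{1.1}$$

where $\|\cdot\|$ is a norm on $R^n$, $p<n$, and $f$ is twice continuously differentiable. We write $f^*=f(x^*)$ and fix a norm $|\cdot|$ on $R^p$. Linearising $f$ at $y$ gives the residual

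$$r(x,y)=f(y)+\nabla f(y)(x-y). \tag{1.2}$$

Let $X(y)$ be the solution set of the linear subproblem $\min_x\|r(x,y)\|$. The generalised Gauss-Newton method chooses

$$x_{i+1}\in X(x_i),\qquad i=1,2,\dots. \tag{1.3}$$

The norm is *polyhedral* if there are finitely many vectors $b_j$ with

$$\|u\|=\max_j b_j^Tu,\qquad u\in R^n. \tag{1.4}$$

For such norms Anderson and Osborne [1] obtained second order convergence of (1.3) from a multiplier condition. Cromme [5] obtained it from strong uniqueness, that is, from linear growth of $\|f(x)\|-\|f^*\|$ near $x^*$. Later work on convex composite functions gives sufficient conditions for the Gauss-Newton method [4, 10] and for methods that use second derivatives [3, 10].

Jittorntrum and Osborne [6] showed that strong uniqueness is not necessary. Their main result, Theorem 3.1 of [6], gives the exact condition for polyhedral norms, when $\nabla f(x^*)$ has rank $p$ and the optimal vertex matrices have uniformly bounded inverses. The condition is that, near $x^*$, every subgradient of the norm at an optimal residual of the subproblem is also a subgradient at $f^*$.

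The proof in [6], which is the only one we know of, treats the two directions by different methods. Sufficiency comes from subtracting two linear systems, as in [1]. Necessity is proved by contradiction. It uses a subsequence of subproblems, the limiting properties of subdifferentials, a result of Osborne and Watson [8] on the optimal value of the limiting subproblem, and a lemma that transfers active constraints to vertices.

None of these four ingredients is needed here. We measure the failure of the inclusion by a number, the *gap*. A single identity bounds the gap by the error of the next iterate, and that error by the gap, up to second order terms. In a polyhedral norm the gap takes finitely many values, so it can be small only by being zero. The theorem follows.

The ideas being combined are familiar. For zero gap, our bound on the error is the calculation of [1, 6]. The reverse bound quantifies the fact that inactive constraints remain inactive nearby, which is basic to active set identification (see [7] for a general theory). The quantity defining the gap is known as a linearisation error or Bregman distance, and it underlies the approximate subgradients of [2]. What we add is the observation that, when this quantity is kept in the calculation, the same equation proves both directions.

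## 2. Properties of the Subgradient Gap

We use two standard descriptions of the subdifferential. For any norm,

$$\partial\|u\|=\{v;\ v^Tu=\|u\|,\ \text{and } |v^Tw|\le\|w\|\ \text{for all } w\}, \tag{2.1}$$

and for the norm (1.4),

$$\partial\|u\|=\operatorname{conv}\{b_j;\ b_j^Tu=\|u\|\}. \tag{2.2}$$

Both are cases of [9, Corollary 23.5.3]: the subgradients at $u$ of the support function of a nonempty closed convex set are the points $v$ of that set which maximise $v^Tu$.

Let $N$ be a closed ball about $x^*$, which may be as small as we please. By Taylor's theorem there are $L,\kappa>0$ such that

$$\|\nabla f(y)t\|\le L|t|,\qquad \|r(x^*,y)-f^*\|\le\kappa|y-x^*|^2\qquad (y\in N,\ t\in R^p). \tag{2.3}$$

**Definition.** The *slack* of a vector $v$ and the *gap* at a point $u\in R^n$ are

$$s(v)=\|f^*\|-v^Tf^*,\qquad g(u)=\max_{v\in\partial\|u\|}s(v).$$

By (2.1), every $v\in\partial\|u\|$ has $s(v)\ge0$, with equality exactly when $v\in\partial\|f^*\|$. Hence

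$$g(u)=0\iff\partial\|u\|\subseteq\partial\|f^*\|. \tag{2.4}$$

The following lemma compares the gap with the error. Its matrix $A$ acts on pairs $(h,t)\in R\times R^p$. To define $\|A^{-1}\|$ we give these pairs the norm $\max(|h|,|t|)$, and their images the maximum norm.

**Lemma 2.1.** *Let $y\in N$, $x\in R^p$ and $r=r(x,y)$. In any norm,*

$$g(r)\le 2L|x-x^*|+2\kappa|y-x^*|^2. \tag{2.5}$$

*If $v_0,\dots,v_p\in\partial\|r\|$, and the matrix $A$ with rows $[1,\,-v_k^T\nabla f(y)]$ is nonsingular, then also*

$$|x-x^*|\le\|A^{-1}\|\left(g(r)+\kappa|y-x^*|^2\right). \tag{2.6}$$

*Proof.* Put $e=r(x^*,y)-f^*$, so that $r-f^*=\nabla f(y)(x-x^*)+e$. Every $v\in\partial\|r\|$ has $v^Tr=\|r\|$, and therefore

$$s(v)=v^T(r-f^*)-\left(\|r\|-\|f^*\|\right). \tag{2.7}$$

Each of the two terms on the right has modulus at most $\|r-f^*\|$, so (2.3) gives (2.5).

For $v=v_0,\dots,v_p$, the identity (2.7) says that $A$ maps $(\|r\|-\|f^*\|,\ x-x^*)$ to the vector with components $v_k^Te-s(v_k)$. These have modulus at most $\|e\|+g(r)$, which gives (2.6). ∎

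## 3. The Criterion for Second Order Convergence (Polyhedral Norms)

Now let the norm be (1.4). Since $s$ is affine, (2.2) shows that $g(u)$ is always one of the finitely many numbers $s(b_j)$. Choose $\delta>0$ no larger than any positive $s(b_j)$. Then for every $u$,

$$g(u)=0\quad\text{or}\quad g(u)\ge\delta. \tag{3.1}$$

We recall the setting of [6]. The subproblem at $y$ is the linear program

$$\min_{h,x}\ h\quad\text{subject to}\quad b_j^Tr(x,y)\le h\ \text{ for all } j. \tag{3.2}$$

Assume that $\nabla f(x^*)$ has rank $p$, and take $N$ small enough for $\nabla f$ to have rank $p$ throughout it. For $y\in N$ the set $X(y)$ is then a nonempty bounded polyhedron, and so is the convex hull of its vertices. Each vertex $x$ is determined by $p+1$ independent active constraints of (3.2). Their matrix, with rows $[1,\,-b_j^T\nabla f(y)]$, is called a *vertex matrix*. The active $b_j$ belong to $\partial\|r(x,y)\|$, so (2.6) applies to this matrix.

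The iteration is stopped if it reaches $x^*$. The sequence $\{x_i\}$ is *second order convergent* if it tends to $x^*$ (or stops there) and, for some $K$,

$$|x-x^*|\le K|x_i-x^*|^2\qquad\text{for all } x\in X(x_i) \tag{3.3}$$

at every step with $i$ large enough. As in [6], the estimate is required of every solution of the subproblem.

**Theorem 3.1** (Jittorntrum and Osborne). *Let the norm be polyhedral, let $\nabla f(x^*)$ have rank $p$, and let $\{x_i\}$ satisfy (1.3). Suppose there is an $M$ such that, whenever $x_i\in N$ and $x_i\ne x^*$, each vertex of $X(x_i)$ has a vertex matrix $A$ with $\|A^{-1}\|\le M$. Consider the condition*

$$\bigcup_{x\in X(x_i)}\partial\|r(x,x_i)\|\subseteq\partial\|f^*\|\qquad\text{whenever } 0<|x_i-x^*|\le\rho. \tag{3.4}$$

*(a) If the sequence is second order convergent, then (3.4) holds for some $\rho>0$.*

*(b) If (3.4) holds for some $\rho>0$, and some iterate in $N$ is within distance $\min\{\rho,\,1/(2M\kappa)\}$ of $x^*$, then the sequence is second order convergent, with $K=M\kappa$.*

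*In particular, a sequence having $x^*$ as a limit point is second order convergent if and only if (3.4) holds for some $\rho>0$.*

*Proof.* (a) For all large $i$ and all $x\in X(x_i)$, (2.5) and (3.3) give

$$g(r(x,x_i))\le2(LK+\kappa)|x_i-x^*|^2<\delta.$$

By (3.1) the gap is zero, and by (2.4) this is the required inclusion. A small enough $\rho$ excludes the finitely many earlier iterates.

(b) Let $x_i\ne x^*$ be an iterate of the kind described. By (3.4) and (2.4), $g(r(x,x_i))=0$ for all $x\in X(x_i)$. So (2.6) places every vertex of $X(x_i)$, and hence all of $X(x_i)$, in the ball of radius $M\kappa|x_i-x^*|^2$ about $x^*$. This is (3.3). It also gives $|x_{i+1}-x^*|\le\frac12|x_i-x^*|$, so the argument repeats at every later step and the sequence converges. ∎

*Remark.* (i) We have spelled out two conventions that are implicit in [6]. First, sufficiency is a local statement, since (3.4) is vacuous for a sequence that stays away from $x^*$. Second, stopping at $x^*$ matches the exclusion of $x_i=x^*$ from (3.4). If the iteration is continued there, (a) is unaffected. Part (b) then holds provided that the inclusion and the bound on $A^{-1}$ are also required at any iterate equal to $x^*$, because Lemma 2.1 allows $y=x^*$.

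(ii) It is noted in [6] that failure of the inclusion obstructs convergence itself. Inequality (2.5) gives the size of the obstruction. Suppose that $y\in N$, $\kappa|y-x^*|^2\le\delta/4$, and $\partial\|r(x,y)\|\not\subseteq\partial\|f^*\|$. Then the gap is at least $\delta$, and so

$$|x-x^*|\ge\frac{\delta}{4L}.$$

(iii) Lemma 2.1 also gives a criterion in an arbitrary norm. Let $\nabla f(x^*)$ have rank $p$ and let $x_i\to x^*$. Suppose that, for large $i$, every extreme point of $X(x_i)$ admits a matrix $A$ as in the lemma with $\|A^{-1}\|\le M$. A compact convex set in $R^p$ is the convex hull of its extreme points [9, Corollary 18.5.1]. Hence (2.5) and (2.6) show that convergence is second order if and only if

$$\sup_{x\in X(x_i)}g(r(x,x_i))=O(|x_i-x^*|^2). \tag{3.5}$$

The next example shows that, for a general norm, (3.5) cannot be replaced by the exact inclusion.

*Example 3.1.* Take $\|u\|=|u_1|+(u_2^2+u_3^2)^{1/2}$ and $f(x)=(x+x^2,\,1,\,x)^T$, so that $x^*=0$. Then

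$$\|r(x,y)\|=|(1+2y)x-y^2|+(1+x^2)^{1/2}.$$

For $0<|y|\le\frac14$ the unique minimiser is $x=y^2/(1+2y)$, so convergence is second order. The subgradients at the optimal residual are

$$(\tau,\,c,\,cx)^T,\qquad |\tau|\le1,\quad c=(1+x^2)^{-1/2}.$$

The choices $\tau=\pm1$ give a matrix $A$ with bounded entries and $|\det A|=2(1+2y)\ge1$, so its inverse is uniformly bounded. Nevertheless the gap is $1-c>0$, and the inclusion fails at every step.

## 4. Conclusion

Under the rank and bounded inverse assumptions of [6], the criterion of Jittorntrum and Osborne rests on two facts. The identity (2.7) makes the gap and the error at an optimal vertex comparable, up to second order terms. In a polyhedral norm, a sufficiently small gap is zero. The argument never examines a limiting subproblem, and it does not use the minimality of $x^*$.

For other norms the same identity gives (3.5), provided that the corresponding matrices exist and have uniformly bounded inverses. We do not characterise second order convergence without that assumption.
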